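# Curvature versus Conditioning: A Nearly Tight Trade-off for Making Gradient-Dominated Finite Sums Geodesically Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth finite sums on $\mathbb R^d$ that have a unique minimizer and satisfy the Polyak–Łojasiewicz (PL) inequality with condition number $\kappa$. We ask how well a Riemannian metric $g$ can condition them on a sublevel set, as measured by the geodesic condition number $\kappa_g$ and the usual curvature constant $\zeta_g$. Among problems whose normalized derivatives up to order five are polynomial in $\kappa$, we show that the worst-case value of $\inf_g(\zeta_g+\log\kappa_g)$ is $\kappa$ up to logarithmic factors. A hyperbolic metric with $\zeta_g=O(\kappa\log\kappa)$ always makes $\kappa_g$ polynomial in $\kappa$. Conversely, there are problems in dimension $O(\log\kappa)$ on which every metric has $\zeta_g+\log\kappa_g=\Omega(\kappa/\log^{3/2}\kappa)$, so that every flat or nonnegatively curved metric is exponentially ill-conditioned. We also show that the PL constant of a smooth function with Lipschitz gradient and a unique minimizer is the supremum of its strong convexity constants over Hadamard metrics that dominate the Euclidean one. Smooth hidden convexity, the flat version of this property, can lose an exponential factor.

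**Keywords:** Geodesic Convexity · Condition Number · Curvature · Polyak–Łojasiewicz Inequality.

## 1 Introduction

Many learning problems have the form

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$

where $f$ is not convex. One way to treat such a problem is to find a Riemannian metric $g$ in which $f$ is geodesically strongly convex and each $f_i$ is geodesically smooth. Riemannian SVRG then needs $O((n+\zeta_g\kappa_g^2)\log(1/\epsilon))$ gradients [15], and Babanezhad *et al.* [1] state a bound of the same form for MASAGA. Here $\kappa_g$ is the condition number in the metric $g$, and $\zeta_g\ge1$ measures how negatively curved the domain is [16]. Babanezhad *et al.* end by asking how the Riemannian condition number of a function is related to its Euclidean one, and what part the sectional curvature plays.

For non-convex functions, the standard Euclidean condition number is $\kappa=L/\mu$, where $L$ is the smoothness constant and $\mu$ is the PL constant [10,8]. Two lines of work connect this class to convexity.

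The first line is qualitative. Boumal *et al.* [2] prove that a smooth PL function with a unique minimizer becomes a convex quadratic after a diffeomorphism. It is therefore geodesically convex in a flat metric. Related results appear in [11,5,14]. These theorems do not bound the change of variables. They also do not settle the finite-sum question, because the metric that convexifies $f$ may destroy the smoothness of the components.

The second line is quantitative. Fatkhullin *et al.* [4] study hidden convexity, where $f$ is a convex function composed with a map that has a Lipschitz inverse. They show that hidden strong convexity implies the PL inequality with an explicit constant.

Negative curvature usually enters the theory as a cost. It forces large condition numbers on large balls and it obstructs acceleration [6,3]. If the metric may be chosen, and a flat one is always available, it is natural to expect that curvature is never needed.

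In this work we show that it is needed, and we determine how much is needed up to logarithmic factors. All results concern smooth objectives with a unique minimizer. For problems whose normalized derivatives up to order five are polynomial in $\kappa$, we prove

$$c\,\frac{\kappa}{\log^{3/2}\kappa}\ \le\ \sup_{\text{problems}}\ \inf_g\ \big(\zeta_g+\log\kappa_g\big)\ \le\ C\,\kappa\log\kappa. \tag{1}$$

The upper bound is attained by metrics of constant curvature. They range from a flat metric with exponential $\kappa_g$ to a hyperbolic metric with polynomial $\kappa_g$. The lower bound holds for every metric and uses only its Ricci curvature. Thus, on some Euclidean problems, negative curvature improves the best possible condition number exponentially. We also obtain a characterization of the PL constant by geodesic strong convexity, and an exponential separation between the PL inequality and smooth hidden convexity. These results concern the existence of metrics, and we do not claim that our metrics are cheap to compute.

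Our upper bounds start from the construction in [2,5], which follows gradient lines outward from the minimizer, and add growth estimates. Our lower bound uses Smale's solenoid [13] to produce a cycle that is exponentially hard to fill. Exponential filling by repeated doubling is a known phenomenon in geometry (see, e.g., [7]). The new step is to place about $\kappa$ doublings in one sublevel set of a function with condition number $\kappa$.

Section 2 collects the geometric facts that we use. Section 3 proves the upper bounds, and Section 4 proves the lower bound.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $I$ for the Euclidean metric, and $\|\cdot\|$ for operator norms. Smooth means $C^\infty$, and $d\ge2$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. We fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,\frac14]$, $\chi=1$ on $[\frac34,\infty)$, and $\chi'>0$ in between.

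### 2.1 Riemannian Metrics

A metric $g$ on $\mathbb R^d$ is *dominating* if $g\succeq I$. It is *Hadamard* if it is complete with nonpositive sectional curvature.

Let $w$ be smooth, odd and positive on $(0,\infty)$, with $w'(0)=1$. In polar coordinates $t\theta$, the metric $dt^2+w(t)^2d\theta^2$ is smooth and complete, and $t$ is the distance to the origin. Its sectional curvatures lie between $-w''/w$ and $(1-w'^2)/w^2$ [9]. For a unit vector $e\perp\theta$, a subscript $e$ denotes differentiation along the great circle through $\theta$ in direction $e$. On the radial and tangential unit vectors, the Hessian of a function $\psi$ has the radial, mixed and tangential entries

$$\psi_{tt},\qquad \frac{\psi_{te}}{w}-\frac{w'\psi_e}{w^2},\qquad \frac{\psi_{ee}}{w^2}+\frac{w'\psi_t}{w}. \tag{2}$$

We use Bishop's volume comparison [9] in the following form. Take a family of geodesics from one point, of length at most $R$ and with no conjugate points before their ends. If $\mathrm{Ric}\ge-(d-1)K$ along them, with $K\ge0$, then they cover a set of volume at most $\omega_dR^de^{(d-1)\sqrt KR}$. Here $\omega_d$ is the volume of the Euclidean unit ball.

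### 2.2 Smoothness and Convexity in a Metric

Let $f$ have minimum $f^*$ at its only critical point $x^*$, and let $\mathcal X=\{f\le f^*+\Delta\}$ be compact. For a metric $g$ defined near $\mathcal X$, let $\mu_g$ be the smallest eigenvalue of $\mathrm{Hess}_gf$ on $\mathcal X$, and put

$$L_g=\max_i\max_{\mathcal X}\|\mathrm{Hess}_gf_i\|,\qquad \kappa_g=L_g/\mu_g .$$

We set $\kappa_g=\infty$ if $\mu_g\le0$. As in [1,15], the components need not be convex.

Let $D$ be the diameter of $\mathcal X$, measured along curves in $\mathcal X$. If $-K\le0$ is the best nonpositive lower bound on the sectional curvature in $\mathcal X$, then

$$\zeta_g=\sqrt KD\coth(\sqrt KD),$$

with $\zeta_g=1$ for $K=0$. We have $\sqrt KD\le\zeta_g\le1+\sqrt KD$. Both $\kappa_g$ and $\zeta_g$ are unchanged when $g$ is multiplied by a constant.

**Lemma 1.** *Suppose that $\mu_g>0$, and let $R_g=\sqrt{2\Delta/\mu_g}$.*

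*(a) On $\mathcal X$ we have $\|\mathrm{grad}_gf\|_g^2\ge2\mu_g(f-f^*)$. The negative gradient flow does not increase lengths, and its trajectories converge to $x^*$ with length at most $R_g$.*

*(b) If $\mathrm{Ric}\ge-(d-1)K$ on $\mathcal X$, then every strictly lower sublevel set $\mathcal X'$ has $\mathrm{vol}_g(\mathcal X')\le\omega_dR_g^de^{(d-1)\sqrt KD}$.*

*Proof.* The flow preserves $\mathcal X$ and contracts tangent vectors, including the gradient, by the factor $e^{-\mu_gt}$. Integrating the squared gradient along a trajectory gives the inequality in (a). That inequality shows that $\sqrt{2(f-f^*)/\mu_g}$ decreases at least as fast as length is traversed.

For (b), retract $\mathcal X$ onto $\mathcal X'$ by following the flow until it enters $\mathcal X'$, as in [12]. Outside $\mathcal X'$, the differential of this map is the differential of the flow followed by an orthogonal projection. Hence the map does not increase lengths. So each point of $\mathcal X'$ is joined to $x^*$ by a curve in $\mathcal X'$ that is shortest in $\mathcal X$. This curve avoids $\partial\mathcal X$, so it is a geodesic with no conjugate point before its end. Its length is at most $\min\{R_g,D\}$, and Bishop's comparison applies. ∎

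### 2.3 The PL Inequality

The function $f$ is $\mu$-PL if $|\nabla f|^2\ge2\mu(f-f^*)$ everywhere. If its minimizer is unique, then $f-f^*\ge\frac\mu2|x-x^*|^2$ [2, Lemma 2.1]. In particular, its sublevel sets are compact.

## 3 Conditioning with Negative Curvature

We make the following assumptions, and write $\kappa=L/\mu$.

1. Each $f_i$ is smooth on $\mathbb R^d$, with $\|\nabla^2f_i\|\le L$.
2. $f$ is $\mu$-PL and has a unique minimizer $x^*$.
3. With $R=\sqrt{2\Delta/\mu}$, the number $Q\ge2\kappa$ satisfies $|\nabla f_i|\le Q\mu R$ and $\|\nabla^jf\|\le Q\mu R^{2-j}$ on $\mathcal X$, for $j=3,4,5$.

The third assumption only defines $Q$, since $\mathcal X$ is compact. In the proofs of this section we translate and rescale so that $x^*=0$, $f^*=0$ and $\mu=R=1$.

### 3.1 A Chart with Controlled Growth

Fix $\varepsilon\in(0,1]$. The letter $P$ denotes quantities that are at most $(Q/\varepsilon)^C$.

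**Lemma 2.** *There are $\rho\in[1/P,1/2]$ and a diffeomorphism $\Psi$ of $\mathbb R^d$ such that $f(\Psi(u\theta))=u^2/2$ for all $u\ge0$ and unit $\theta$. With $\Lambda=(u/\rho)^\kappa$, it has the following properties.*

*(a) For $u\le\rho$, we have $\|D\Psi\|\le1+\varepsilon$ and $\|D^2\Psi\|\le P$.*

*(b) For $u\ge\rho$ and real $a,b$, we have $|a\Psi_u+b\Psi_e|^2\le(1+\varepsilon)^2(a^2+\rho^2\Lambda^2b^2)$.*

*(c) For $\rho\le u\le1$, we have $|\Psi_{uu}|\le P$, $|\Psi_{ue}|\le P\Lambda$ and $|\Psi_{ee}|\le P\Lambda^2$.*

*Proof.* Regard $u=\sqrt{2f}$ also as a function of $x$. Then $|x|\le u\le\sqrt\kappa|x|$, and $|\nabla u|\ge1$ away from the origin.

*Near the minimizer.* Write $2f(x)=x^\top A(x)x$, where $A(x)=2\int_0^1(1-t)\nabla^2f(tx)\,dt$. We have $A(0)\succeq I$, so $A\succeq I/2$ on a ball of radius $1/P$. On such matrices the square root has dimension-free derivative bounds, by the formula $A^{1/2}=\frac1\pi\int_0^\infty A(A+t)^{-1}t^{-1/2}dt$.

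Hence $\Phi(x)=A(x)^{1/2}x$ has its first three derivatives bounded by $P$ on that ball. It satisfies $|\Phi|=u$ and $D\Phi(0)\succeq I$. By the inverse function theorem, for some $\rho\ge1/P$ it maps $\{u\le2\rho\}$ diffeomorphically onto the ball of radius $2\rho$. We may choose $\rho$ so that the inverse $\Psi_0$ has $\|D\Psi_0\|\le1+\varepsilon/4$, with second and third derivatives at most $P$.

*Extension.* Let $Y_0$ be the image of the unit radial field under $\Psi_0$, and let $Y_1=\nabla u/|\nabla u|^2$. Both fields satisfy $du(Y_j)=1$ and $|Y_j|\le2$. Their first two derivatives are at most $P$, on $\{\rho\le u\le2\rho\}$ for $Y_0$ and on $\{\rho\le u\le1\}$ for $Y_1$.

For a small $\delta\in[1/P,\rho]$, put $\chi_u=\chi((u-\rho)/\delta)$. Set $\Psi=\Psi_0$ for $u\le\rho$, and continue it by

$$\Psi_u=(1-\chi_u)\,Y_0(\Psi)+\chi_u\,Y_1(\Psi). \tag{3}$$

This flow raises the value of $u$ at unit speed and carries the compact level sets onto one another. It agrees with $\Psi_0$ slightly beyond $u=\rho$. So $\Psi$ is a diffeomorphism with the required values of $f$, and (a) holds. The vector $J=\Psi_e$ is tangent to the level sets, so it is orthogonal to $Y_1$.

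*The shell $\rho\le u\le\rho+\delta$.* At $u=\rho$ we have

$$|aY_j+bJ/\rho|\le(1+\varepsilon/4)\sqrt{a^2+b^2}\qquad(j=0,1).$$

For $j=0$ this is the bound on $D\Psi_0$, and for $j=1$ it follows from orthogonality. We have $J_u=((1-\chi_u)DY_0+\chi_uDY_1)J$. So we can choose $\delta\ge1/P$ such that $Y_0(\Psi)$, $Y_1(\Psi)$ and $J/\rho$ each change by at most $\varepsilon/4$ across the shell, and $\delta\|DY_j\|\le1$. Taking convex combinations gives $|a\Psi_u+bJ/\rho|\le(1+\varepsilon)\sqrt{a^2+b^2}$ there. This proves (b) in the shell. Differentiating (3) and using Gronwall's inequality proves (c) in the shell.

*Beyond the shell.* Put $\nu=\nabla u$. Then

$$DY_1=\frac1{|\nu|^2}\Big(I-\frac{2\nu\nu^\top}{|\nu|^2}\Big)\nabla^2u,\qquad \nabla^2u=\frac{\nabla^2f-\nu\nu^\top}{u}.$$

Thus $\|DY_1\|\le2\kappa/u$. Since $J\perp\nu$, we also have

$$\tfrac12\partial_u|J|^2=\frac{J^\top\nabla^2f\,J}{u|\nu|^2}\le\frac\kappa u|J|^2 .$$

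Hence $|J|\le(1+\varepsilon)\rho\Lambda$. Together with $|Y_1|\le1$ and orthogonality, this gives (b).

For $u\le1$, the identities $\Psi_{uu}=DY_1Y_1$ and $\Psi_{ue}=DY_1J$ give the first two bounds in (c). Finally, $\partial_u\Psi_{ee}=DY_1\Psi_{ee}+D^2Y_1[J,J]$, so

$$\partial_u|\Psi_{ee}|\le\frac{2\kappa}{u}|\Psi_{ee}|+P\Lambda^2 .$$

Therefore $|\Psi_{ee}|/\Lambda^2$ grows at rate at most $P$, which gives the last bound. ∎

### 3.2 A Single Function

With negative curvature, the Euclidean constants can be matched arbitrarily well.

**Theorem 1.** *Let $f$ be smooth and $\mu$-PL, with a unique minimizer and $\|\nabla^2f\|\le L$. For every $\mu'\in(0,\mu)$ there is a dominating Hadamard metric $g$ on $\mathbb R^d$ such that, everywhere,*

$$f-f^*=\frac{\mu'}2\,\mathrm d_g(\cdot,x^*)^2,\qquad \mu'g\preceq\mathrm{Hess}_gf\preceq\kappa\mu'g .$$

*Conversely, if a smooth function is $\mu'$-strongly convex in a dominating metric, then it is $\mu'$-PL and has a unique minimizer.*

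*Proof.* Choose any $\Delta$ and apply Lemma 2, with $\varepsilon$ so small that $(1+\varepsilon)^2\le1/\mu'$. Let

$$w(u)=u\,(1+u^2/\rho^2)^{(\kappa-1)/2},$$

and let $g$ be the image under $\Psi$ of $(du^2+w^2d\theta^2)/\mu'$. Since $w\ge\max\{u,\rho\Lambda\}$, parts (a) and (b) of the lemma give $g\succeq I$.

Both $w/u$ and

$$\frac{uw'}{w}=1+\frac{(\kappa-1)u^2}{\rho^2+u^2}\in[1,\kappa]$$

are nondecreasing. Hence $w''\ge0$ and $w'\ge1$, so $g$ is Hadamard. By (2), the Hessian of $f=u^2/2$ has eigenvalues $\mu'$ and $\mu'uw'/w$.

For the converse, a dominating metric is complete, so a strongly convex function has a unique minimizer and compact sublevel sets. Domination gives $|\nabla f|\ge\|\mathrm{grad}_gf\|_g$, and Lemma 1(a) applies. ∎

### 3.3 Finite Sums

We now control the components and the curvature as well.

**Theorem 2.** *Under Assumptions 1–3, for every $\lambda\in[0,1]$ there is a complete metric $g$ of constant nonpositive curvature on $\mathbb R^d$ with*

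$$\zeta_g\le1+C\lambda\kappa\log Q,\qquad \log\kappa_g\le C\big(1+(1-\lambda)\kappa\big)\log Q .$$

*It is flat when $\lambda=0$. When $\lambda=1$ it is hyperbolic and $\kappa_g\le Q^C$.*

*Proof.* Apply Lemma 2 with $\varepsilon=1$. Put $\alpha=\lambda\kappa$ and $w(t)=\sinh(\alpha t)/\alpha$, with $w(t)=t$ if $\alpha=0$. Let $g$ be the image of $dt^2+w^2d\theta^2$ under the diffeomorphism

$$\psi(t\theta)=\Psi(\rho\sinh t\cdot\theta).$$

Its curvature is $-\alpha^2$. The set $\mathcal X$ is the ball of radius $t_1=\operatorname{arsinh}(1/\rho)\le C\log Q$, so $\zeta_g\le1+2\alpha t_1$.

We have $f\circ\psi=\frac12\rho^2\sinh^2t$ and $1/t\le w'/w\le\alpha+1/t$. By (2), $\mu_g\ge\rho^2\ge1/P$. For the components, the chain rule gives

$$\|\mathrm{Hess}_g(f_i\circ\psi)\|\le\kappa\|d\psi\|^2+Q\|\mathrm{Hess}_g\psi\|, \tag{4}$$

where $\psi$ is viewed as an $\mathbb R^d$-valued function.

First suppose that $\operatorname{arsinh}1\le t\le t_1$. Since $\Lambda\le e^{\kappa t}$, Lemma 2 gives

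$$|\psi_t|,|\psi_{tt}|\le P,\qquad |\psi_e|,|\psi_{te}|\le Pe^{\kappa t},\qquad |\psi_{ee}|\le Pe^{2\kappa t}.$$

In this range $w\ge e^{\alpha t}/(2+2\alpha)$. By (2), the right side of (4) is at most $Pe^{2(\kappa-\alpha)t_1}$.

Now suppose that $t\le\operatorname{arsinh}1$. The first two Euclidean derivatives of $\psi$ are at most $P$, and $w\ge t$. By (2), the Hessian entries of a linear function of unit norm are bounded by

$$0,\qquad \frac{|1-\alpha t\coth\alpha t|}{w}\le\alpha,\qquad \Big|\frac{w'}w-\frac t{w^2}\Big|\le\alpha,$$

and they vanish if $\alpha=0$. By the chain rule, the right side of (4) is at most $P$ in this range.

Altogether, $\kappa_g\le Pe^{2(\kappa-\alpha)t_1}$. ∎

## 4 Negative Curvature Is Necessary

**Theorem 3.** *Let $m\ge2$ and $k\ge1$ be integers such that $T=m^k$ exceeds an absolute constant, and let $d=2k+8$. There is a sum of $n=2d+2$ functions on $\mathbb R^d$ that satisfies Assumptions 1–3 with*

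$$\mu=c,\qquad\Delta=20,\qquad\kappa\le Cm^2\sqrt k\,T,\qquad Q\le T^C,$$

*and has the following property. Let $g$ be any metric near $\mathcal X$ with $\mu_g>0$ and $\mathrm{Ric}\ge-(d-1)K$ on $\mathcal X$, where $K\ge0$. Then*

$$\log\kappa_g+\sqrt KD\ge\frac T{2d}. \tag{5}$$

*If $g$ is dominating, then also*

$$\log(\mu/\mu_g)+\sqrt KD\ge\frac T{2d}. \tag{6}$$

The function $f$ will contain a valley along which a loop doubles $T$ times. A straight valley of unit length has width $1/T$, and walls of height $1/T$ around it cost a Hessian of size $T$. To confine a sublevel set, however, the walls must have constant height. We therefore widen the valley by coiling it. Two further coordinates connect the wide version to the narrow one without creating critical points.

### 4.1 A Valley that Doubles Loops

**Lemma 3.** *On $\mathbb R^3\times\mathbb R$, with coordinates $(x,s)$, there are a smooth field $Y=\partial_s+V(x,s)\cdot\partial_x$ and a smooth function $H$ with values in $[0,1]$, both $1$-periodic in $s$. There are also a round circle $\gamma$ in the unit ball and a closed $1$-form $\vartheta$ defined near $\{H<1,\ s\ge0\}$. They have the following properties.*

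*(a) $V=0$ and $H=1$ for $|x|\ge1$.*

*(b) $YH\ge0$, with strict inequality where $0<H<1$.*

*(c) $\vartheta$ is bounded on $\{H<1,\ 0\le s\le1\}$. For every integer $T\ge1$, we have $H=0$ on $\gamma\times\{T\}$ and $|\int_{\gamma\times\{T\}}\vartheta|=2^{T+1}$.*

*Proof.* Let $U$ be a round open solid torus with core $\gamma$, and let $\vartheta_0$ be its angle form, normalized to have period one. The $(2,1)$-torus curve in $U$ is unknotted in $\mathbb R^3$. Shrink $\overline U$ to a thin tube around $\gamma$, and then carry $\gamma$ onto that curve by an ambient isotopy. This gives a compactly supported isotopy from the identity to a diffeomorphism $\phi$. It satisfies $\phi(\overline U)\subset U$ and acts on $H_1(U)$ by $\pm2$.

After rescaling, $U$ and the support of the isotopy lie in the open unit ball. Take the isotopy to be stationary near its ends and repeat it periodically. This defines $Y$, whose backward flow from level $s=j$ to level $s=j-1$ is $\phi$ for every integer $j$.

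Choose a smooth $b:\mathbb R^3\to[0,1]$ that vanishes on $\gamma\cup\phi(\overline U)$ and equals $1$ outside $U$. If $b(x)<1$, then $b(\phi(x))=0$. Hence $b\circ\phi\le b$, and equality forces the common value to be $0$ or $1$.

Let $x_j=x_j(x,s)$ be the point where the flow line through $(x,s)$ meets level $j$, so that $x_{j-1}=\phi(x_j)$. With $\chi_1(s)=\chi((s+2)/4)$, define

$$H=\sum_{j\in\mathbb Z}\big(\chi_1(s-j)-\chi_1(s-j-1)\big)\,b(x_j).$$

This is a convex combination of the values $b(x_j)$ with $s-2<j<s+1$, and (a) holds. Moreover,

$$YH=\sum_j\chi_1'(s-j)\big(b(x_j)-b(x_{j-1})\big)\ge0 .$$

If $YH=0$, all the values in the convex combination coincide, and there are at least two consecutive ones. So $H\in\{0,1\}$, which proves (b).

If $H<1$ and $s\ge0$, then $x_j\in U$ for some $j\ge-1$, and hence $x_{-1}\in U$. Let $\vartheta$ be the pullback of $\vartheta_0$ by $x_{-1}$. It is bounded for $0\le s\le1$. On $\gamma\times\{T\}$, the function $H$ combines $b(x)=0$ and $b(\phi(x))=0$, and $x_{-1}=\phi^{T+1}(x)$. This proves (c). ∎

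### 4.2 The Hard Function

We write points of $\mathbb R^d$ as $p=(y,\tau,q)$, with $y\in\mathbb R$, $\tau\in\mathbb R^2$ and $q\in\mathbb C^{k+1}\times\mathbb R^3$.

**The wall.** Let $N\ge0$ be a smooth function with compact support in $(0,1)\times\mathbb R$ that equals $20$ on $[\frac14,\frac34]\times[-10,30]$. Let $\Xi_t$ be the flow of $N\partial_{\tau_2}$, and put

$$v=|\tau|^2,\qquad \tilde v=|\Xi_{\ell(y)}\tau|^2,\qquad E=\tilde v-v,\qquad \ell(y)=\chi(y-1)-\chi(y-y_1).$$

Here $y_1\ge6$ is an absolute constant, chosen so large that $|\partial_yE|\le y_1$ everywhere. We use three properties.

- **(W1)** $E$ has compact support in $\{y>1,\ 0<\tau_1<1\}$. On this support, $|\nabla_\tau v|\ge c$ and $|\nabla_\tau\tilde v|\ge c$.
- **(W2)** $\max\{v,\tilde v\}\ge100$ when $\tau_1\in[\frac14,\frac34]$ and $y\in[\frac74,6]$.
- **(W3)** $\partial_yE\ge-y$ wherever $E>0$.

Property (W1) holds because the maps $\Xi_t$ are diffeomorphisms that fix $\tau_1$. For (W2), either $|\tau_2|\ge10$, or $\Xi_1$ adds $20$ to $\tau_2$. For (W3), the choice of $y_1$ covers $y\ge y_1$. For $y\le y_1$ we have $\ell'\ge0$, and $E>0$ forces the second coordinate of $\Xi_{\ell(y)}\tau$ to be positive. So $\partial_yE\ge0$ in that case.

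**The scale.** Let $\omega$ be smooth, with $0\le\omega'\le1$, $\omega=1$ on $(-\infty,0]$, and $\omega(t)=t$ for $t\ge2$. For a small absolute constant $\sigma_0$, to be fixed below, put

$$\sigma=\frac{\sigma_0}{\sqrt k},\qquad\eta=\frac1{\sigma T},\qquad a(y,\tau)=\eta\,\omega(E/\eta),\qquad r=\sigma a .$$

For large $T$ we have $\eta\le1$. Then, with constants independent of $\sigma_0$,

$$\max\{\eta,E\}\le a\le C,\qquad \|D^ja\|\le Ca^{1-j}\quad(1\le j\le5),\qquad \frac1T\le r\le C\sigma . \tag{7}$$

Also $\partial_ya\ge-y$ for $y>0$, by (W3). We take $\sigma_0$ small enough that $r\le\frac14$ and $|\nabla r|\le\frac12$.

**The tube.** Consider parameters $(\tau,s,x,\xi)$ with $|x|<2$ and $|\xi|<1/m$, where $\xi=(\xi_*,\xi_0,\xi_1,\dots,\xi_k)\in\mathbb R^2\times\mathbb C^k$. We map them to the point $p$ defined by

$$y=2+\frac sT+r\xi_*,\qquad q=r\bar q,\qquad \bar q=\Big((1+\xi_0)e^{2\pi is},\ \big(e^{2\pi is/m^j}+\xi_j\big)_{j=1}^k,\ x\Big), \tag{8}$$

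where $r=r(y,\tau)$. The first equation has a unique smooth solution $y$, because $|\xi_*\partial_yr|\le\frac14$.

This map is injective. Indeed, suppose that two parameter values give the same point, and hence the same $r$. The first entry of $\bar q$ shows that $l=s-s'$ is an integer, and the equation for $y$ shows that $|l|<T$. If $l\ne0$, take the first $j\le k$ with $m^j\nmid l$. Then $e^{2\pi il/m^j}$ is a nontrivial $m$th root of unity, so $|\xi_j-\xi_j'|\ge4/m$. This is impossible. Thus $s=s'$, and the other parameters agree.

Locally, $2\pi s$ is the argument of the first entry of $q$, and (8) then gives $x$ and $\xi$ explicitly. So the parameters are coordinates on an open set, which we call the tube. With $B=\chi(m|\xi|)$, define

$$h=1-(1-H(x,s))(1-B)$$

in the tube, and $h=1$ elsewhere. This function is smooth, since it equals $1$ outside the closed subset $\{|x|\le1,\ |\xi|\le\frac3{4m}\}$ of the tube. The hard function is

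$$f(p)=|p|^2+\chi(y)\,a(y,\tau)\,h(p). \tag{9}$$

**Lemma 4.** *For a suitable $\sigma_0$, the function $f$ is $c$-PL with unique minimizer $0$, and $\|\nabla^jf\|\le Cm^j\sqrt k\,T^{j-1}$ for $2\le j\le5$.*

*Proof.* In the tube we have $|\bar q|\le C\sqrt k$. By (7),

$$|\bar q|\,|\nabla r|\le C\sigma_0,\qquad |q|\le C\sigma_0a\le1,\qquad \|D^j(1/r)\|\le C\sigma^jr^{-1-j}. \tag{10}$$

*Smoothness.* From (10) and $\sigma\sqrt k\le1$, the map $\bar q=q/r$ has $j$th derivative at most $Cr^{-j}$, for $1\le j\le5$. The same bound then holds for $s$, $x$ and $\xi_0$. It holds for $(\xi_1,\dots,\xi_k)$ because the curve $(e^{2\pi is/m^j})_{j}$ has derivatives bounded independently of $m$ and $k$. It holds for $\xi_*=(y-2-s/T)/r$ because $1/T\le r$.

Thus $\|D^jh\|\le C(m/r)^j$. The last term of (9) therefore has $j$th derivative at most $Ca(m/r)^j=Cm^jr^{1-j}/\sigma$, which proves the stated bounds.

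*Reduction of the PL inequality.* We have $|p|^2\le f\le C|p|^2$, so it suffices to show that $|\nabla f|\ge c|p|$. For $y\le\frac14$, the gradient is $2p$. For $|\tau|\ge C$, we have $\nabla_\tau f=2\tau$. It therefore remains to prove that $|\nabla f|\ge c(y+|q|)$ for $y>\frac14$.

Outside the tube, $h$ is locally equal to $1$. There $\nabla_qf=2q$ and $\partial_yf\ge y$, as required. Inside the tube $|q|\le1$, so we only need $|\nabla f|\ge cy$.

We use three vector fields, written in the tube coordinates:

- the field $Y$ of Lemma 3;
- the field $Z=|\xi|^{-1}\xi\cdot\partial_\xi$;
- the coordinate derivative $\partial_e$ in a unit direction $e$ of $\tau$.

Differentiating (8) and using (10) gives

$$\frac1{2T}\le Yy\le\frac2T,\qquad |Y|,|Z|\le Cr,\qquad |\partial_ey|+|\partial_eq|\le C\sigma_0 . \tag{11}$$

Here $|Y|$ and $|Z|$ are Euclidean lengths in $\mathbb R^d$. Also $Yh=(1-B)YH\ge0$ and $\partial_eh=0$.

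*Case 1: $E\le2\eta$.* Here $a\le2$ and $r\le2/T$. Using $\partial_ya\ge-y$,

$$Yf=\big(2y+\chi'ah+\chi h\,\partial_ya\big)Yy+\chi a\,Yh+Y|q|^2\ \ge\ \frac y{2T}-\frac{C\sigma_0}T\ \ge\ \frac y{4T}$$

for small $\sigma_0$. Since $|Y|\le C/T$, we obtain $|\nabla f|\ge cy$.

In the remaining cases $E>2\eta$. Then $a=E$, $\chi(y)=1$ and $|p|\le C$, so it suffices to show that $|\nabla f|\ge c$. We have

$$f=y^2+|q|^2+(1-h)v+h\tilde v .$$

By (W1), there is an absolute $\delta>0$ such that $|(1-h)\nabla_\tau v+h\nabla_\tau\tilde v|\ge c$ whenever $h\notin[\delta,1-\delta]$.

*Case 2: $h\notin[\delta,1-\delta]$.* Choose $e$ in the direction of that vector. By (11), $\partial_ef\ge c-C\sigma_0$ and $|\partial_e|\le2$. So $|\nabla f|\ge c$ for small $\sigma_0$.

*Case 3: $h\in[\delta,1-\delta]$.* Both $H$ and $B$ are at most $1-\delta$, and at least one of them is at least $\delta/2$. If $H\ge\delta/2$, then $Yh\ge c$, by Lemma 3(b), periodicity and compactness. If $B\ge\delta/2$, then $Zh=(1-H)\,m\chi'(m|\xi|)\ge c$. For the corresponding field $W\in\{Y,Z\}$,

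$$Wf\ge a\,Wh-C|W|\ge ca-C\sigma a,\qquad |W|\le C\sigma a .$$

Again $|\nabla f|\ge c$ for small $\sigma_0$. ∎

### 4.3 Proof of the Lower Bound

We take $\mathcal X=\{f\le20\}$. The next lemma gives a small sphere in $\mathcal X$ that can only be filled, inside $\mathcal X$, by a chain of exponential volume.

**Lemma 5.** *There is a smooth $2$-form $\beta$ on $\{f<30\}$ that vanishes near $0$ and has $\|d\beta\|\le CT^2$. There is also a piecewise smooth sphere $\Sigma\subset\{f\le12\}$, of Euclidean area at most $C$, with $|\int_\Sigma\beta|=2^{T+1}$.*

*Proof.* On $\{h<1\}$, which lies in the tube and has $H<1$, put

$$\beta=\chi(s)\;d\chi(\tau_1)\wedge\vartheta,$$

and put $\beta=0$ elsewhere. This form vanishes outside the closed set $F=\{\tau_1\in[\frac14,\frac34],\ y\ge\frac74\}$.

At a point of $F$ with $y\le6$ and $h=1$, (W2) and (7) give $f\ge v+a\ge100$. At a point with $y>6$, we have $f>30$. Hence $F\cap\{f<30\}$ lies in the open set $\{h<1\}$, and $\beta$ is smooth on $\{f<30\}$.

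Since $\vartheta$ is closed, $d\beta=\chi'(s)\,ds\wedge d\chi(\tau_1)\wedge\vartheta$. This form is supported where $0\le s\le1$. There, $ds$ and $\vartheta$ have Euclidean norm at most $C/r\le CT$.

Let $\mathbb D$ be the flat disc bounded by $\gamma$. Map $[0,1]\times\mathbb D$ into the tube by setting $\tau=(\tau_1,0)$, $s=T$, $\xi=0$ and $x\in\mathbb D$. Let $\Sigma$ be the image of the boundary. The map is $C$-Lipschitz by (10), and $y=3$ on its image.

On $[0,1]\times\gamma$ we have $h=0$. On the two end discs we have $a=\eta\le1$. Thus $f\le9+1+1+1$ on $\Sigma$. The form $\beta$ vanishes on the end discs, and Lemma 3(c) gives its integral over $[0,1]\times\gamma$. ∎

*Proof of Theorem 3.* The components are

$$f\pm p_j\quad(1\le j\le d),\qquad f\pm\tfrac12|p|^2,$$

where the $p_j$ are the real coordinates of $p$. Their average is $f$. Lemma 4 gives Assumptions 1–3 with the stated constants, and $2\le L\le T^C$.

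*Dominating metrics.* Suppose first that $g\succeq I$. Since $f\ge0$ is $L$-smooth, $|\nabla f|^2\le2Lf$. So for every vector $b$ with $|b|\le L^{-1/2}$, the translate $\Sigma+b$ lies in $\mathcal X'=\{f\le18\}$. By Stokes' theorem,

$$\Big|\int_{\Sigma+b}\beta\Big|\ge2^{T+1}-CT^2\ge2^T .$$

Move $\Sigma+b$ by the negative gradient flow of $f$ in the metric $g$, until it lies where $\beta=0$. By Lemma 1(a), it sweeps out a chain of $g$-volume at most $R_g\,\mathrm{area}_g(\Sigma+b)$. Because $g\succeq I$, the bound on $d\beta$ also holds in the metric $g$. A second use of Stokes' theorem gives

$$2^T\le CT^2R_g\,\mathrm{area}_g(\Sigma+b). \tag{12}$$

All eigenvalues of $g$ are at least one. So on any $2$-plane, the ratio of $g$-area to Euclidean area is at most $\sqrt{\det g}$. Integrating (12) over $b$ and exchanging the integrals yields

$$\omega_dL^{-d/2}\,2^T\le CT^2R_g\int_\Sigma\int_{|b|\le L^{-1/2}}\sqrt{\det g(p+b)}\;db\,dp\le CT^2R_g\,\mathrm{vol}_g(\mathcal X').$$

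Lemma 1(b) now gives

$$2^T\le CT^2L^{d/2}R_g^{d+1}e^{(d-1)\sqrt KD}.$$

We have $R_g^2=40/\mu_g$. Also $\mu_g\le2$, by Lemma 1(a) and domination, because $f=|p|^2$ near the origin. Taking logarithms and dividing by $d$,

$$\log(1/\mu_g)+\sqrt KD\ge\frac{T\log2}{d}-C\log T. \tag{13}$$

Since $d\le2\log_2T+8$, this implies (6) for large $T$.

*General metrics.* Each $p_j$, and also $\frac12|p|^2$, is half the difference of two components. So its Hessian in the metric $g$ has norm at most $L_g$. By the product rule,

$$I=\sum_j dp_j\otimes dp_j=\mathrm{Hess}_g\big(\tfrac12|p|^2\big)-\sum_jp_j\,\mathrm{Hess}_g\,p_j\preceq\big(1+\sqrt{20d}\big)L_g\,g$$

on $\mathcal X$. Thus $g'=(1+\sqrt{20d})L_g\,g$ is dominating on $\mathcal X$. It has the same value of $\sqrt KD$, and $1/\mu_{g'}=(1+\sqrt{20d})\kappa_g$. Applying (13) to $g'$ proves (5) for large $T$. ∎

**Corollary 1.** *There is an absolute constant $C_0$ such that (1) holds for all large $\kappa$, where the supremum is over problems that satisfy Assumptions 1–3 with $Q\le\kappa^{C_0}$. The lower bound is attained with $d,n=O(\log\kappa)$. On these problems, every metric of nonnegative Ricci curvature has*

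$$\kappa_g\ge\exp\big(c\kappa/\log^{3/2}\kappa\big),$$

*while some hyperbolic metric has $\kappa_g\le\kappa^C$. In the fixed dimension $d=2k+8$, the lower bound in (1) holds with $c_k\kappa^{k/(k+2)}$ on the left, for a constant $c_k>0$ and all $\kappa$ large in terms of $k$.*

*Proof.* The upper bounds follow from Theorem 2. For the lower bounds, note that sectional curvature at least $-K$ implies $\mathrm{Ric}\ge-(d-1)K$, and that $\zeta_g\ge\sqrt KD$.

Apply Theorem 3 with $m=2$ and the largest $k$ allowed by $\kappa$. Then $T\ge c\kappa/\sqrt{\log\kappa}$ and $d\le C\log\kappa$. For the last claim, fix $k$ and take the largest admissible $m$. ∎

The same function separates the PL inequality from hidden convexity. Suppose that $f=G\circ\varphi$, where $G$ is $\mu_G$-strongly convex and $|\varphi(x)-\varphi(x')|\ge\mu_\varphi|x-x'|$. For continuously differentiable $\varphi$, Fatkhullin *et al.* [4, Proposition 2] show that $f$ is $\mu_G\mu_\varphi^2$-PL. For smooth $\varphi$, a converse must lose an exponential factor.

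**Corollary 2.** *For every large $\kappa$, there is a smooth $\mu$-PL function $f$ in dimension $O(\log\kappa)$, with a unique minimizer and $\|\nabla^2f\|\le\kappa\mu$, that has the following property. Every such representation of $f$ near $\mathcal X$, with $\varphi$ a smooth map into $\mathbb R^d$, satisfies*

$$\mu_G\mu_\varphi^2\le\mu\exp\big(-c\kappa/\log^{3/2}\kappa\big).$$

*Proof.* The metric $g=\mu_\varphi^{-2}\varphi^*I$ is flat and dominating, and $\mu_g\ge\mu_G\mu_\varphi^2$. Apply (6) with $K=0$ and the parameters of Corollary 1. ∎

In particular, for this function the diffeomorphism in [2, Theorem 1.1] must have an exponentially small singular value somewhere on $\mathcal X$. By Theorem 1, allowing negative curvature removes this loss entirely.

## 5 Conclusion

We related the Euclidean and Riemannian condition numbers of smooth PL finite sums with a unique minimizer. Under polynomial derivative bounds, making such a problem geodesically strongly convex costs $\zeta_g+\log\kappa_g=\widetilde\Theta(\kappa)$ in the worst case. Paying this cost in curvature keeps the condition number polynomial, while nonnegative Ricci curvature can force it to be exponential.

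Several questions remain. Our bounds differ by logarithmic factors, and in a fixed dimension they differ in the exponent of $\kappa$. We do not know whether the dependence on higher derivatives in Theorem 2 can be weakened, and we have not treated non-isolated minimizers. It would also be useful to identify learning problems for which a suitable negatively curved metric can be computed efficiently.
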